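\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dbS}{\mathbb{S}}
\newcommand{\dbG}{\mathbb{G}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\e}{\varepsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
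\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A Separation Theorem for the Singular Times of\\ Stochastic Linear-Quadratic Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a homogeneous finite-horizon stochastic linear-quadratic (LQ) problem with deterministic coefficients. If it is open-loop solvable, its optimal controls of least norm are generated by one feedback gain, which may fail to be square integrable near countably many singular times. This paper asks how those times depend on the weights. Two costs for the same $n$-dimensional system are called comparable if their second variations bound each other up to a constant. We prove a separation theorem of Sturm type: for two comparable open-loop solvable costs, an interval free of singular times of one contains at most $n$ singular times of the other, counted with multiplicity. The bound is attained. Moreover, one solvable cost determines a countable compact set that contains the singular times of all comparable solvable costs, and the solvability of a comparable cost with finite value needs to be tested only on this set and at time zero. The value functions of comparable finite problems jump at the same times and with the same ranks. As an application, we let the terminal weight depend affinely on a parameter in an open interval on which the problem is finite. The open-loop solvable parameters then form an $F_{\sigma\delta}$ set, and every $F_{\sigma\delta}$ subset of $(0,\infty)$ occurs for a three-dimensional system with smooth coefficients. Without noise, the set is finite or has a countable complement.
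\end{abstract}

\noindent{\bf Keywords:} Linear-quadratic control, generalized closed-loop solvability, singular times, Sturm separation, terminal weight.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 49N10, 49N35, 93E20, 34C10.

\section{Introduction}

Stochastic linear-quadratic (LQ) control began with Wonham's extension \cite{Wonham} of the regulator theory of Kalman \cite{Kalman}. Chen, Li, and Zhou \cite{CLZ} found that the control weight need not be positive when the control enters the diffusion. For the degenerate problems that arise in this way, Ait Rami, Moore, and Zhou \cite{AMZ} proposed a Riccati equation with a pseudoinverse.

In a degenerate problem, optimal controls may exist although no square-integrable feedback gain is optimal. This was shown by Sun, Li, and Yong \cite{SLY}, and it led Wang, Sun, and Yong \cite{WSY} to represent open-loop optimal controls by weak closed-loop strategies. Recently, Mei \cite{Mei} proved that open-loop solvability is equivalent to generalized closed-loop solvability, and described the resulting gain. It is locally square integrable away from countably many \emph{singular times}, at which the value function may jump. For problems with bounded value, Zhang, Yang, and Meng \cite{ZYM} derived a Riccati equation with a compensating measure, whose atoms are the jumps of the value.

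These results treat one cost at a time. In applications the weights are chosen by the designer, and one would like to know which singularities survive a change of weights. The following example shows that the answer is not obvious.

\begin{example}\label{ex:intro}
Let $dX=u\,dt$ on $[s,1]$ with $X(s)=x$, and consider
\[
J_1=\int_s^1(1-t)^2u^2dt,\qquad J_2=\int_s^1\big((1-t)u+X\big)^2dt,\qquad J_3=J_2+X(1)^2 .
\]
The zero gain is optimal for $J_1$. The costs $J_2$ and $J_3$ are Examples 6.4 and 1.1 of \cite{Mei}. For both of them the only optimal gain is $-1/(1-t)$, so $t=1$ is a singular time. The value of $J_2$ vanishes identically, while that of $J_3$ jumps at $t=1$.

Now let $x=0$. Integration by parts gives $\int X^2dt=2\int(1-t)uXdt$. Hence $J_2=J_1+2\int X^2dt$, and $\int X^2dt\le4J_1$ by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{hardy}
J_1\le J_2\le 9J_1\qquad\text{when }x=0 .
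\end{equation}
Thus a singular time can be created or removed by a change of weights that alters the second variation only by a bounded factor.
\end{example}

This raises the question studied here: {\bf How do the singular times, and open-loop solvability itself, depend on the weights?}

We call two costs for the same $n$-dimensional system \emph{comparable} if their second variations bound each other as in \eqref{hardy}. For instance, all members of an affine family of convex costs over an open parameter interval are comparable. Our main result, Theorem \ref{thm:main}, says that among comparable open-loop solvable costs the phenomenon of Example \ref{ex:intro} is very limited. At most $n$ singular times can appear between two consecutive old ones, and only at places that are fixed in advance. Jumps of the value and accumulation points of singular times can be neither created nor removed. In particular, no cost comparable with $J_3$ is closed-loop solvable. Once one cost is known to be solvable, the solvability of every comparable cost with finite value is decided at countably many initial times. This allows us to classify the sets of solvable terminal weights along an open segment on which the problem is finite (Theorem \ref{thm:sets}). For example, there is a smooth system with a nonnegative cost that is open-loop solvable exactly when a positive terminal penalty is irrational.

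The model for our theorem is the Sturm--Morse separation theorem for focal points, that is, for the blow-up times of a classical Riccati equation. We refer to Reid \cite{Reid}, and to \cite{AE,SSH} for singular endpoints and for systems without controllability. That theory concerns linear Hamiltonian differential equations that are regular inside the time interval, and it does not apply here. Our control weight may degenerate anywhere, and with noise the Riccati equation does not in general come from a linear Hamiltonian system. The conclusions differ as well: focal points move with the terminal weight, whereas the singular times of comparable costs are confined to one countable set. From \cite{WSY,Mei} we borrow the device of inverting the mean of a matrix of optimal states. To our knowledge, the singular times or jumps of two different costs have not been compared before.

The paper is organized as follows. Section \ref{sec:for} formulates the problem and records the known results that we use. Section \ref{sec:sing} introduces multiplicities and comparable costs and states the main theorem. Section \ref{sec:jump} treats the jumps of the value function. Section \ref{sec:free} introduces the subspaces that locate the singular times, and Section \ref{sec:proof} completes the proof. Section \ref{sec:term} is devoted to terminal weights, and Section \ref{sec:cr} contains some concluding remarks.

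\section{Formulation}\label{sec:for}

Let $W$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, with augmented natural filtration $\{\cF_t\}$. Let $\dbG^s=\{\mathcal G^s_t\}_{t\ge s}$ be the augmented filtration generated by the increments of $W$ after time $s$. We write $\dbS^n$ for the symmetric $n\times n$ matrices, and $\sU[s,r]$ for the progressively measurable $\R^m$-valued processes with $\|u\|^2:=\E\int_s^r|u|^2dt<\infty$. A control is extended by zero to earlier times when necessary. Finite sets count as countable.

The state $X(\cdot)=X(\cdot;s,x;u)$ solves
\begin{equation}\label{state}
dX=(AX+Bu)dt+(CX+Du)dW,\quad t\in[s,T],\qquad X(s)=x\in\R^n,
\end{equation}
and the cost is
\begin{align*}
J(s,x;u)&=\E\Big[\int_s^Tf(t,X,u)dt+\lan GX(T),X(T)\ran\Big],\\
f(t,x,u)&=\lan Q(t)x,x\ran+2\lan S(t)x,u\ran+\lan R(t)u,u\ran .
\end{align*}
As in \cite{SLY,Mei}, all coefficients are deterministic, the matrices $Q,R,G$ are symmetric, and
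\[
A,Q\in L^1(0,T),\qquad B,C,S\in L^2(0,T),\qquad D,R\in L^\infty(0,T).
\]
No sign condition or further regularity is assumed.

\medskip
\noindent{\bf Problem (LQ)$^0_T$:} given $(s,x)\in[0,T]\times\R^n$, find a control that attains
\[
V(s,x):=\inf_{u\in\sU[s,T]}J(s,x;u).
\]

Since \eqref{state} is fixed while the weights vary, we attach the usual notions to the cost.

\begin{definition}[Finiteness and Solvability]
The cost $J$ is \emph{finite} if $V>-\infty$ everywhere. It is \emph{solvable at time $s$} if an optimal control exists at $(s,x)$ for every $x$, and \emph{open-loop solvable} if it is solvable at every time. It is \emph{closed-loop solvable} if there is a $\Theta\in L^2(0,T;\R^{m\times n})$ such that the feedback $u=\Theta X$ is optimal at every $(s,x)$.
\end{definition}

We denote the response to a control from the zero state, and the \emph{second variation}, by
\[
Y^u(\cdot):=X(\cdot;0,0;u),\qquad h(u):=J(0,0;u).
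\]
Part (1) of the next theorem is taken from \cite{SLY} and \cite[Lemma 5.1 and Corollary 5.3]{Mei}, and part (2) from \cite[Theorem 3.6]{Mei}.

\begin{theorem}\label{thm:known}
{\rm(1).} If $J$ is finite, then $h\ge0$ and $V(s,x)=\lan P(s)x,x\ran$, where $P:[0,T]\to\dbS^n$ is bounded and has left limits. Moreover, $\Delta(s):=P(s)-P(s^-)\ge0$ for $s\in(0,T]$.

{\rm(2).} If $J$ is open-loop solvable, there is a measurable $\Theta^*:[0,T]\to\R^{m\times n}$ such that, at every $(s,x)$, the optimal control of least norm and its state satisfy $u=\Theta^*X$ almost everywhere.
\end{theorem}

We also need some elementary facts. In the rest of this section $J$ is finite.

First, $J(t,x;u)$ is a continuous quadratic form in $(x,u)$ and is convex in $u$. Optimality is therefore equivalent to the first-order condition, which is linear in $(x,u)$. Consequently, the \emph{least energy}
\[
\cE(t,x):=\inf\{\|u\|^2: u\text{ is optimal at }(t,x)\}\in[0,\infty]
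\]
is a quadratic form on a subspace of $\R^n$ and is infinite elsewhere. If $J$ is solvable at time $t$, we write $\cE(t,x)=\lan H(t)x,x\ran$. In that case any choice of optimal controls on a basis of $\R^n$ extends linearly to an \emph{optimal family at time $t$}. This is a matrix process $\cU$ such that $\cU x$ is optimal at $(t,x)$ for all $x$. If $\cX x$ denotes the corresponding state, we call
\[
M(r):=\E\cX(r),\qquad r\in[t,T],
\]
the \emph{mean matrix} of the family. It is continuous and $M(t)=I$. The optimal controls of least norm are those orthogonal to all optimal controls at $(t,0)$. They form an optimal family, called the \emph{minimal family}.

Second, a control $u\in\sU[r,T]$ is a function of the path of $W$ on $[0,r]$ and of the later increments, which are independent of that path. Freezing the path gives $\dbG^r$-adapted controls $u^\omega$. For every square-integrable $\cF_r$-measurable initial state $\xi$,
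\begin{equation}\label{freeze}
J(r,\xi;u)=\int_\Omega J(r,\xi(\omega);u^\omega)\,\mathbb P(d\omega),\qquad
\|u\|^2=\int_\Omega\|u^\omega\|^2\,\mathbb P(d\omega).
\end{equation}
Hence nearly optimal controls at $(r,x)$ can be chosen $\dbG^r$-adapted. The minimal family at time $r$, when it exists, is $\dbG^r$-adapted by uniqueness (compare \cite[Remark 4.3]{Mei}).

Third, $\inf_uJ(r,\xi;u)=\E\lan P(r)\xi,\xi\ran$. One inequality follows from \eqref{freeze}. For the other, let the $i$-th column of $\cU$ be $\dbG^r$-adapted and $\e$-optimal at $(r,e_i)$. Then $J(r,x;\cU x)-V(r,x)$ is a nonnegative quadratic form of trace at most $n\e$, and we may use the control $\cU\xi$. This gives the Bellman principle in the following form: for $t\le r$ and $u\in\sU[t,r]$,
\begin{equation}\label{bellman}
\begin{aligned}
F_r(t,x;u)&:=\E\Big[\int_t^rf(\theta,X,u)d\theta+\lan P(r)X(r),X(r)\ran\Big]\\
&\phantom{:}=\inf\big\{J(t,x;v): v\in\sU[t,T],\ v=u\text{ on }[t,r]\big\}.
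\end{aligned}
\end{equation}
In particular, $\inf_uF_r(t,x;u)=V(t,x)$, and the restriction of an optimal control minimizes $F_r(t,x;\cdot)$. The quadratic part of $F_r(t,x;\cdot)$ is $h_r(u):=F_r(0,0;u)\ge0$.

\section{Singular Times and Comparable Costs}\label{sec:sing}

In this section we describe the singular times in terms of the least energy, and then state the main result. We begin by showing that an optimal family transports solvability forward in time.

\begin{lemma}\label{lem:transport}
Let $J$ be finite, and let $M$ be the mean matrix of an optimal family at time $t$. Let $s\in[t,T]$ and $k=\rank M(s)$. There is a constant $\kappa$ such that, for every $r\in[t,T]$ close to $s$, the inequality $\cE(r,y)\le\kappa|y|^2$ holds on some $k$-dimensional subspace. In particular, if $M(s)$ is invertible, then $J$ is solvable at all these times $r$, and $H(r)\le\kappa I$.
\end{lemma}

\begin{proof}
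Let $u=\cU x$ and $X=\cX x$. The restriction of $u$ to $[r,T]$ minimizes $J(r,X(r);\cdot)$. By \eqref{freeze}, almost every $u^\omega$ is then optimal at $(r,X(r,\omega))$. So $X(r)$ lies almost surely in the subspace on which $\cE(r,\cdot)$ is finite, and Jensen's inequality gives
\[
\cE(r,M(r)x)\le\E\,\cE(r,X(r))\le\|\cU x\|^2 .
\]
Choose a $k$-dimensional subspace $L$ on which $M(s)$ is injective. By continuity there is a $\beta>0$ with $|M(r)x|\ge\beta|x|$ for $x\in L$ and $r$ close to $s$. The subspace $M(r)L$ has the required property.
\end{proof}

\begin{definition}[Singular Time and Multiplicity]
Let $J$ be open-loop solvable. A time $s$ is \emph{singular} if $\Theta^*$ is not square integrable on any neighborhood of $s$ in $[0,T]$. The set of singular times is denoted by $\Sigma$. Arrange the eigenvalues of $H(\cdot)$ in increasing order. The \emph{multiplicity} $\mu(s)$ is the number of eigenvalues that are unbounded on every neighborhood of $s$.
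\end{definition}

The next proposition shows that $\mu(s)$ is the number of dimensions that the mean optimal flow must lose at time $s$.

\begin{proposition}\label{prop:mult}
Let $J$ be open-loop solvable.

{\rm(1).} Let $s\in(0,T]$. Every optimal family at a time $t<s$ satisfies $\rank M(s)\le n-\mu(s)$. Equality holds for the minimal family if $t$ is close enough to $s$.

{\rm(2).} We have $s\in\Sigma$ if and only if $\mu(s)\ge1$. The set $\Sigma$ is a countable compact subset of $(0,T]$.

{\rm(3).} $J$ is closed-loop solvable if and only if $\Sigma=\emptyset$, and if and only if $H$ is bounded.
\end{proposition}

\begin{proof}
(1). The inequality follows from Lemma \ref{lem:transport} and the min-max principle. Conversely, there is a $\kappa$ such that, for every $t$ close to $s$, we have $\lan H(t)x,x\ran\le\kappa|x|^2$ on a subspace of dimension $n-\mu(s)$. The minimal family at time $t$ satisfies $\dot M=AM+B\,\E\cU$. For $x$ in this subspace, Gronwall's inequality gives
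\begin{equation}\label{near}
|M(r)x-x|\le\kappa'\Big[\int_t^r|A|d\theta+\Big(\int_t^r|B|^2d\theta\Big)^{1/2}\Big]|x|\le\tfrac12|x|
\end{equation}
whenever $t\le r$ are both close to $s$. Here $\kappa'$ does not depend on $t$ or $r$. Take $r=s$.

(2). Lemma \ref{lem:transport} with $s=t$ shows that $H$ is bounded on some interval $[t,t+\e)$ for every $t<T$. In particular, $\mu(0)=0$. Suppose that a gain $\Theta$ generates an optimal control at every initial pair and is square integrable near $s>0$. For $t<s$ close to $s$ it generates an optimal family with $\dot M=(A+B\Theta)M$ on $[t,s]$. The coefficient is integrable, so $M(s)$ is invertible and $\mu(s)=0$. This applies to $\Theta^*$ when $s\notin\Sigma$.

Conversely, if $\mu(s)=0$, then \eqref{near} holds for all $x$ and all $r$ in a neighborhood $[t,t']$ of $s$ in $[0,T]$. On it, $\Theta^*=(\E\cU)M^{-1}$ is square integrable. Finally, $\Sigma$ is closed by definition. It is countable because each of its points other than $T$ is the left endpoint of an open interval disjoint from $\Sigma$.

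(3). An optimal gain in $L^2(0,T)$ forces $\mu\equiv0$, as we have just seen. The remaining implications follow from (2) and the compactness of $[0,T]$.
\end{proof}

The proof also shows that a singular time cannot be avoided by choosing another optimal gain.

From now on $\wt J$ denotes a second cost for the same state equation, with weights satisfying the standing assumptions. All objects associated with it carry a tilde.

\begin{definition}[Comparable Costs]
The costs $J$ and $\wt J$ are \emph{comparable} if there is a $c\ge1$ with
\begin{equation}\label{comp}
0\le c^{-1}h(u)\le\wt h(u)\le c\,h(u)\qquad\text{for all }u\in\sU[0,T].
\end{equation}
\end{definition}

Only the zero initial state enters \eqref{comp}. The condition holds automatically in the following common situation.

\begin{lemma}\label{lem:affine}
Let the weights of $J_g$ depend affinely on a parameter $g$ in an open convex subset of a Euclidean space, and suppose that $h_g\ge0$ for all such $g$. Then any two of these costs are comparable.
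\end{lemma}

\begin{proof}
Given $g$ and $g'$, write $g=\theta g'+(1-\theta)g''$ with $\theta\in(0,1)$ and $g''$ in the parameter set. Then $h_g\ge\theta h_{g'}$. Now exchange $g$ and $g'$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $J$ and $\wt J$ be finite and comparable.

{\rm(1).} For every $s\in(0,T]$,
\[
\rank\big[P(s)-P(s^-)\big]=\rank\big[\wt P(s)-\wt P(s^-)\big].
\]

{\rm(2).} If both costs are open-loop solvable, then
\begin{equation}\label{sep}
\sum_{s\in\mathcal I}\wt\mu(s)\le n\qquad\text{for every interval }\mathcal I\subset[0,T]\setminus\Sigma .
\end{equation}
Consequently, $\Sigma$ and $\wt\Sigma$ have the same accumulation points.

{\rm(3).} Suppose that $J$ is open-loop solvable. There is a countable compact set $\widehat\Sigma\supset\Sigma$, independent of $\wt J$ and with at most $n$ points in each component of $[0,T]\setminus\Sigma$, for which the following holds. The cost $\wt J$ is open-loop solvable if and only if it is solvable at every time in $\{0\}\cup\widehat\Sigma$. In this case $\wt\Sigma\subset\widehat\Sigma$.
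\end{theorem}

The set $\widehat\Sigma$ is given by \eqref{hat} below. If $J$ is closed-loop solvable, it has at most $n$ points. A finite cost comparable with $J$ is then open-loop solvable as soon as it is solvable at $n+1$ or fewer prescribed times. The next examples show that the bound and the hypothesis are sharp.

\begin{example}\label{ex:sharp}
(1). Let $dX=u\,dt$ in $\R^n$, choose any $s_1,\dots,s_n\in(0,T]$, and take $G=\wt G=0$ and
\[
f=\sum_{i=1}^n\mathbf 1_{\{t<s_i\}}(s_i-t)^2u_i^2,\qquad
\wt f=\sum_{i=1}^n\mathbf 1_{\{t<s_i\}}\big((s_i-t)u_i+x_i\big)^2 .
\]
As in \eqref{hardy}, $h\le\wt h\le9h$. Here $\Sigma=\emptyset$. For $\wt J$, the $i$-th component of an optimal control at $(s,x)$ with $s<s_i$ must equal $-x_i/(s_i-s)$ on $[s,s_i)$, and it is arbitrary afterwards. Hence $\wt H(s)$ is diagonal, with $i$-th entry $1/(s_i-s)$ for $s<s_i$ and $0$ otherwise. Equality holds in \eqref{sep} for $\mathcal I=[0,T]$.

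(2). Let $n=2$, $m=1$, $T=2N$, and let $i_0,i_1,\dots,i_N$ alternate between $1$ and $2$. For $k=1,\dots,N$, set
\[
dX_{i_k}=u\,dt\ \text{ on }[2k-2,2k-1),\qquad dX_{i_k}=X_{i_{k-1}}dW\ \text{ on }[2k-1,2k),
\]
and keep the other coordinate constant. Let $\wt J=\E X_{i_N}(T)^2$. By backward induction, the value is $x_{i_k}^2+(2k-s)x_{i_{k-1}}^2$ on $[2k-1,2k]$ and $x_{i_{k-1}}^2$ on $[2k-2,2k-1)$. A control is optimal exactly when $X_{i_k}(2k-1)=0$ for every $k$ with $2k-1>s$. So $\wt J$ is open-loop solvable, and the $N$ odd integers in $[0,T]$ are singular times.

The costs $J=0$ and $J=\|u\|^2$ have no singular times. The first satisfies $h\le\wt h$, and the second satisfies $\wt h\le ch$. Taking $N>2$, we see that neither of the two comparisons in \eqref{comp} suffices for \eqref{sep}.
\end{example}

\section{Jumps of the Value Function}\label{sec:jump}

In this section we prove that the rank of a jump is the same for comparable costs. The idea is that a jump at time $s$ is detected by controls that concentrate just before $s$ while their second variation stays positive. It is reminiscent of the fact that similar nests of subspaces have atoms of the same dimension \cite{Davidson}, although no result on nests is used.

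Let $J$ be finite and fix $s\in(0,T]$. Define $F_{s^-}$ and $h_{s^-}$ in the same way as $F_s$ and $h_s$, with $P(s^-)$ in place of $P(s)$. For a fixed control they are the limits of $F_r$ and $h_r$ as $r\uparrow s$. Hence
\begin{equation}\label{left}
F_{s^-}(t,x;u)\ge V(t,x)\ \ (t<s),\qquad h_{s^-}\ge0,\qquad h_s(u)=h_{s^-}(u)+\E|\Delta(s)^{1/2}Y^u(s)|^2 .
\end{equation}
If $\wt J$ is finite and satisfies \eqref{comp}, we may take infima as in \eqref{bellman} and then pass to the limit. This gives
\begin{equation}\label{comps}
c^{-1}h_s\le\wt h_s\le c\,h_s,\qquad c^{-1}h_{s^-}\le\wt h_{s^-}\le c\,h_{s^-}\qquad\text{on }\sU[0,s].
\end{equation}

\begin{lemma}\label{lem:conc}
Let $J$ be finite. For $t<s$ there are $\dbG^t$-adapted controls $u_t^x\in\sU[t,s]$, linear in $x\in\R^n$, such that, as $t\uparrow s$,
\begin{equation}\label{conc}
h_{s^-}(u^x_t)\to0,\qquad \Delta(s)^{1/2}Y^{u^x_t}(s)\to-\Delta(s)^{1/2}x\quad\text{in }L^2(\Omega).
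\end{equation}
\end{lemma}

\begin{proof}
Since $h_{s^-}^{1/2}$ is a seminorm, it suffices to treat each vector $x$ of a basis. Choose a $\dbG^t$-adapted $u_t$ with $F_s(t,x;u_t)\le V(t,x)+s-t$. We have
\[
F_s(t,x;u_t)-V(t,x)=\big[F_{s^-}(t,x;u_t)-V(t,x)\big]+\E|\Delta(s)^{1/2}X(s;t,x;u_t)|^2 .
\]
Both terms on the right are nonnegative, so both tend to zero. Now $X(s;t,x;u_t)=X(s;t,x;0)+Y^{u_t}(s)$, and $X(s;t,x;0)\to x$ in $L^2(\Omega)$. This proves the second limit.

Next, $F_{s^-}(t,x;0)$ and $V(t,x)$ both tend to $\lan P(s^-)x,x\ran$. By the parallelogram law and \eqref{left},
\begin{align*}
\tfrac12h_{s^-}(u_t)&=F_{s^-}(t,x;u_t)+F_{s^-}(t,x;0)-2F_{s^-}(t,x;u_t/2)\\
&\le F_{s^-}(t,x;u_t)+F_{s^-}(t,x;0)-2V(t,x)\longrightarrow0 .\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:jump}
If $J$ and $\wt J$ are finite and comparable, then $\rank\Delta(s)=\rank\wt\Delta(s)$.
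\end{proposition}

\begin{proof}
Take the controls of Lemma \ref{lem:conc} for $J$. By \eqref{left} and \eqref{conc},
\[
h_s(u_t^x)\to\lan\Delta(s)x,x\ran,\qquad h_s(u_t^x-u_r^x)\to0\qquad\text{as }t,r\uparrow s .
\]
Put $\zeta_t^x=\wt\Delta(s)^{1/2}Y^{u_t^x}(s)$. By \eqref{left} for $\wt J$ and by \eqref{comps},
\[
\E|\zeta^x_t-\zeta^x_r|^2\le\wt h_s(u_t^x-u_r^x)\le c\,h_s(u_t^x-u_r^x)\longrightarrow0 .
\]
Thus $\zeta^x_t$ converges in $L^2(\Omega)$. Since $\zeta_t^x$ is $\mathcal G_s^t$-measurable, the limit is measurable with respect to $\bigcap_{t<s}\mathcal G^t_s$. This $\sigma$-field is trivial, by Blumenthal's law for the Brownian motion $W(s)-W(s-\cdot)$. The limit is therefore $\Gamma x$ for a deterministic matrix $\Gamma$ with $\Img\Gamma\subset\Img\wt\Delta(s)$.

By \eqref{comps} and \eqref{conc} we also have $\wt h_{s^-}(u_t^x)\to0$. Hence
\[
|\Gamma x|^2=\lim_{t\uparrow s}\wt h_s(u^x_t)\ge c^{-1}\lan\Delta(s)x,x\ran .
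\]
So $\Ker\Gamma\subset\Ker\Delta(s)$, and $\rank\Delta(s)\le\rank\Gamma\le\rank\wt\Delta(s)$. The opposite inequality follows by symmetry.
\end{proof}

\section{The Free Subspaces}\label{sec:free}

A singular time need not carry a jump, as the cost $J_2$ of Example \ref{ex:intro} shows. To locate such times we consider the directions in which the mean state can be displaced at arbitrarily small cost.

\begin{definition}[Free Subspace]
Let $J$ be finite. The \emph{free subspace} at time $t$ is
\[
\cN(t):=\big\{y\in\R^n:\ h(u_k)\to0\text{ and }\E Y^{u_k}(t)\to y\text{ for some sequence }u_k\in\sU[0,T]\big\}.
\]
Its dimension is denoted by $d(t)$.
\end{definition}

This is a subspace because $h^{1/2}$ is a seminorm. By \eqref{comp}, comparable costs have the same free subspaces. The first lemma says that displacements in all other directions have a definite price.

\begin{lemma}\label{lem:price}
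Let $J$ be finite, let $s\in[0,T]$, and let $\Pi$ be the orthogonal projection onto $\cN(s)^\perp$. There is a constant $\kappa$ such that
\[
|\Pi\,\E Y^u(s)|^2\le\kappa\,h_s(u)\qquad\text{for all }u\in\sU[0,s].
\]
\end{lemma}

\begin{proof}
By \eqref{bellman}, it suffices to prove the inequality with $h$ in place of $h_s$, for $u\in\sU[0,T]$. If it fails, there are $u_k$ with $h(u_k)\to0$ and $|\Pi\,\E Y^{u_k}(s)|=1$. By the definition of $\cN(s)$, we can choose $w_k$ with
\[
h(w_k)\le1/k,\qquad |\E Y^{w_k}(s)-(I-\Pi)\E Y^{u_k}(s)|\le1/k .
\]
Then $h(u_k-w_k)\to0$, and a subsequence of $\E Y^{u_k-w_k}(s)$ converges to a unit vector of $\cN(s)^\perp$. This vector also belongs to $\cN(s)$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:free}
Let $J$ be open-loop solvable, and let $\cU$ be its minimal family at time $t$, with mean matrix $M$.

{\rm(1).} $M(s)\cN(t)\subset\cN(s)$ for $s\ge t$. Consequently, $d$ is nondecreasing on every interval disjoint from $\Sigma$.

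{\rm(2).} If $\wt J$ is finite and comparable with $J$, and $x\in\cN(t)$, then $\cU x$ is also optimal for $\wt J$ at $(t,x)$.
\end{lemma}

\begin{proof}
Given $u\in\sU[0,T]$, let $\hat u$ equal $u$ on $[0,t)$ and $\cU Y^u(t)$ on $[t,T]$. Since $\cU$ is independent of $\cF_t$, we have $\hat u\in\sU[0,T]$ and
\begin{equation}\label{cont}
h(\hat u)=h_t(u)\le h(u),\qquad \E Y^{\hat u}(s)=M(s)\E Y^u(t).
\end{equation}

(1). The inclusion follows from \eqref{cont}. If $[t,s]$ is disjoint from $\Sigma$, then $\Theta^*\in L^2(t,s)$ by compactness. So $M(s)$ is invertible and $d(t)\le d(s)$.

(2). Define a matrix $\Lambda\ge0$ by $\lan\Lambda y,y\ran=\wt J(t,y;\cU y)-\wt V(t,y)$. By \eqref{freeze},
\[
\wt h(\hat u)=\wt h_t(u)+\E\lan\Lambda Y^u(t),Y^u(t)\ran .
\]
Since $\wt h_t\ge0$, Jensen's inequality, \eqref{comp} and \eqref{cont} give
\[
\lan\Lambda\,\E Y^u(t),\E Y^u(t)\ran\le\wt h(\hat u)\le c\,h(\hat u)\le c\,h(u).
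\]
Apply this to a sequence with $h(u_k)\to0$ and $\E Y^{u_k}(t)\to x$. We obtain $\lan\Lambda x,x\ran=0$, as required.
\end{proof}

The two lemmas complement each other. On the free subspace, the second cost can use the optimal controls of the first. Transversally to it, a rapid departure from those controls is expensive, and can be optimal only if the value jumps. The next proposition makes this precise.

\begin{proposition}\label{prop:key}
Let $J$ be open-loop solvable and $s\in(0,T]\setminus\Sigma$. Let $\wt J$ be finite, comparable with $J$, and solvable at all times in some interval $(s-\e,s)$. Then, for $t<s$ close enough to $s$, there is an optimal family for $\wt J$ at time $t$ whose mean matrix $\wt M_t$ satisfies
\[
\rank\wt M_t(s)\ge n-\big[d(s)-d(s^-)\big].
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:free}(1), $d$ is nondecreasing near $s$. As it is integer valued, $d(t)=d(s^-)$ for $t<s$ close to $s$. Let $\cU_t$ be the minimal family for $J$ at time $t$, with state matrix $\cX_t$ and mean matrix $M_t$. Since $\Theta^*$ is square integrable near $s$, the standard estimates for the closed-loop equation give
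\[
\E\sup_{t\le r\le s}|\cX_t(r)-I|^2\to0,\qquad \E\int_t^s|\cU_t|^2dr\to0\qquad\text{as }t\uparrow s .
\]
Consequently,
\begin{equation}\label{limits}
M_t(s)\to I,\qquad F_s(t,x;\cU_tx)\to\lan P(s)x,x\ran,\qquad \wt F_s(t,x;\cU_tx)\to\lan\wt P(s)x,x\ran .
\end{equation}
Since $F_s(t,x;\cU_tx)=\lan P(t)x,x\ran$, it follows that $\Delta(s)=0$. By Proposition \ref{prop:jump}, $\wt\Delta(s)=0$ as well.

By Lemma \ref{lem:free}(2), we can choose an optimal family $\wt\cU_t$ for $\wt J$ at time $t$ with
\begin{equation}\label{agree}
\wt\cU_tx=\cU_tx\qquad\text{for }x\in\cN(t).
\end{equation}
Let $w_t^x$ be the restriction of $\cU_tx-\wt\cU_tx$ to $[t,s]$. The restriction of $\wt\cU_tx$ minimizes the quadratic functional $\wt F_s(t,x;\cdot)$. Hence, by \eqref{limits} and $\wt\Delta(s)=0$,
\[
\wt h_s(w_t^x)=\wt F_s(t,x;\cU_tx)-\lan\wt P(t)x,x\ran\longrightarrow0\qquad\text{for every }x .
\]
Moreover, $\E Y^{w_t^x}(s)=[M_t(s)-\wt M_t(s)]x$. Let $\Pi$ be the orthogonal projection onto $\cN(s)^\perp$. Lemma \ref{lem:price}, \eqref{comps} and \eqref{limits} show that $\Pi\wt M_t(s)\to\Pi$. Thus $\Pi\wt M_t(s)$ is injective on $\cN(s)^\perp$ for $t$ close to $s$.

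Fix such a $t$, for which $M_t(s)$ is also invertible. Suppose that $\wt M_t(s)(x_0+x_1)=0$ with $x_0\in\cN(t)$ and $x_1\in\cN(s)^\perp$. By \eqref{agree} and Lemma \ref{lem:free}(1),
\[
\wt M_t(s)x_0=M_t(s)x_0\in\cN(s).
\]
Applying $\Pi$, we find $\Pi\wt M_t(s)x_1=0$, so $x_1=0$. Then $M_t(s)x_0=0$, so $x_0=0$. The map $(x_0,x_1)\mapsto\wt M_t(s)(x_0+x_1)$ is therefore injective on $\cN(t)\times\cN(s)^\perp$, a space of dimension $d(s^-)+n-d(s)$.
\end{proof}

\section{Proof of Main Results}\label{sec:proof}

We now assemble the results of the last two sections.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(1). This is Proposition \ref{prop:jump}.

(2). Propositions \ref{prop:key} and \ref{prop:mult}(1) give
\begin{equation}\label{local}
\wt\mu(s)\le d(s)-d(s^-)\qquad\text{for }s\in(0,T]\setminus\Sigma ,
\end{equation}
and $\wt\mu(0)=0$. On the component of $[0,T]\setminus\Sigma$ that contains $\mathcal I$, the function $d$ is nondecreasing with values in $\{0,\dots,n\}$. Summing \eqref{local} gives \eqref{sep}.

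If $s$ is not an accumulation point of $\Sigma$, then a punctured neighborhood of $s$ consists of at most two intervals disjoint from $\Sigma$. It contains at most $2n$ points of $\wt\Sigma$, so $s$ is not an accumulation point of $\wt\Sigma$. The converse follows by symmetry.

(3). Define
\begin{equation}\label{hat}
\widehat\Sigma:=\Sigma\cup\big\{s\in(0,T]\setminus\Sigma:\ d(s)>d(s^-)\big\}.
\end{equation}
This set depends only on $J$ and has at most $n$ points in each component of $[0,T]\setminus\Sigma$. It is therefore countable. It is compact because all its accumulation points lie in $\Sigma$. If $\wt J$ is open-loop solvable, then $\wt\Sigma\subset\widehat\Sigma$ by \eqref{local}.

It remains to prove that solvability on $\{0\}\cup\widehat\Sigma$ is sufficient. Suppose that $\wt J$ is solvable at all these times but not at some time $r$. Let $a$ be the largest point of $\{0\}\cup\widehat\Sigma$ in $[0,r]$. Let $s$ be the infimum of the times in $[a,r]$ at which $\wt J$ is not solvable. By Lemma \ref{lem:transport}, solvability at $a$ extends to a right neighborhood of $a$. Hence $s\in(a,r]$, and $\wt J$ is solvable on $[a,s)$.

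Since $s\notin\widehat\Sigma$, Proposition \ref{prop:key} provides an optimal family for $\wt J$ at a time $t<s$ whose mean matrix is invertible at $s$. By Lemma \ref{lem:transport}, $\wt J$ is solvable on a full neighborhood of $s$ in $[0,T]$. This contradicts the definition of $s$.
\end{proof}

\section{Dependence on the Terminal Weight}\label{sec:term}

Throughout this section the state equation and the running cost are fixed, and only $G$ varies. We first show that, for interior weights, the last singular time does not change at all.

\begin{corollary}
Let $G$ and $\wt G$ be interior points of the set of terminal weights for which $h\ge0$, and suppose that both costs are open-loop solvable. Then either both are closed-loop solvable, or neither is and $\max\Sigma=\max\wt\Sigma$.
\end{corollary}

\begin{proof}
The costs are comparable by Lemma \ref{lem:affine}. For small $\e>0$ the weight $G-\e I$ still gives a nonnegative second variation. Hence $h(u)\ge\e\E|Y^u(T)|^2$, and $d(T)=0$. If $T\notin\Sigma$, then $d$ vanishes on the component of $[0,T]\setminus\Sigma$ that contains $T$. By \eqref{local}, this component is disjoint from $\wt\Sigma$. In all cases, $\max(\wt\Sigma\cup\{0\})\le\max(\Sigma\cup\{0\})$. Symmetry and Proposition \ref{prop:mult} finish the proof.
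\end{proof}

When $f\ge0$, every positive definite $G$ is such an interior point.

Without noise there is a stronger separation theorem, which does not require comparability. Its proof rests on a form of the classical Wronskian identity.

\begin{theorem}\label{thm:det}
Let $C=0$ and $D=0$, and suppose that the costs with terminal weights $G$ and $\wt G$ are both open-loop solvable. Then
\[
\sum_{s\in(0,T]}|\mu(s)-\wt\mu(s)|\le\rank(G-\wt G).
\]
\end{theorem}

\begin{proof}
By convexity, the expectation of an optimal control is optimal. So the minimal families are deterministic, and we may work with deterministic controls only. Put $\Xi=\wt P-P$ and $\varrho(t)=\rank\Xi(t)$.

Let $t<s$, and let $b$ and $\wt b$ be the symmetric bilinear forms of $F_s(t,\cdot;\cdot)$ and $\wt F_s(t,\cdot;\cdot)$. If $u$ is optimal for $J$ at $(t,x)$, then $b((x,u),(y,v))$ does not depend on $v$, by the first-order condition. Taking $v$ optimal at $(t,y)$ and polarizing, we see that it equals $\lan P(t)x,y\ran$. The same holds for $\wt b$. Let $\cU$ and $\wt\cU$ be optimal families for the two costs at time $t$, and abbreviate $M=M(s)$, $\wt M=\wt M(s)$. Evaluating $\wt b-b$ on $(x,\cU x)$ and $(y,\wt\cU y)$ gives
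\begin{equation}\label{wronski}
\Xi(t)=M^\top\Xi(s)\wt M .
\end{equation}
In particular, $\varrho$ is nondecreasing.

Now let $\cU$ be the minimal family, with $t$ so close to $s$ that $\varrho(t)=\varrho(s^-)$ and $\rank M=n-\mu(s)$. If $\Xi(s)Mx=0$, then the restriction of $\cU x$ to $[t,s]$ also satisfies the first-order condition for the convex functional $\wt F_s(t,x;\cdot)$. Followed by an optimal control for $\wt J$ at $(s,Mx)$, it is optimal for $\wt J$ at $(t,x)$. We can therefore choose $\wt\cU$ so that $\wt M=M$ on $\Ker[\Xi(s)M]$. With \eqref{wronski}, this yields
\begin{align*}
\rank\wt M&=\dim\big(\Img\wt M\cap\Ker\Xi(s)\big)+\rank\big[\Xi(s)\wt M\big]\\
&\ge\dim\big(\Img M\cap\Ker\Xi(s)\big)+\varrho(t)\ \ge\ n-\mu(s)-\varrho(s)+\varrho(s^-).
\end{align*}
By Proposition \ref{prop:mult}(1), $\wt\mu(s)-\mu(s)\le\varrho(s)-\varrho(s^-)$. The same bound holds with the two costs exchanged. Summing over $s$ gives the result, since $\varrho(T)=\rank(G-\wt G)$.
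\end{proof}

Equality holds for $dX=u\,dt$ with $f=0$, $G=0$ and $\wt G$ an orthogonal projection. With noise the estimate fails: in Example \ref{ex:sharp}(2), a terminal weight of rank one creates $N$ singular times.

Finally, we turn to solvability itself. Let $G=G_0+gG_1$, where $g$ ranges over an open interval $\mathcal I$ on which the cost $J_g$ is finite. Set
\[
Z_{\rm op}=\{g\in\mathcal I: J_g\text{ is open-loop solvable}\},\qquad
Z_{\rm cl}=\{g\in\mathcal I: J_g\text{ is closed-loop solvable}\}.
\]
Finiteness and uniform convexity each hold on an interval of parameters, and one might expect the same of these two sets. This is far from true. Recall that an $F_\sigma$ set is a countable union of closed sets, and that an $F_{\sigma\delta}$ set is a countable intersection of $F_\sigma$ sets.

\begin{theorem}\label{thm:sets}
{\rm(1).} $Z_{\rm cl}$ is an $F_\sigma$ set and $Z_{\rm op}$ is an $F_{\sigma\delta}$ set. If some open-loop solvable $J_g$ has only finitely many singular times, then $Z_{\rm op}$ is an $F_\sigma$ set.

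{\rm(2).} If $C=0$ and $D=0$, then $Z_{\rm op}$ is finite or $\mathcal I\setminus Z_{\rm op}$ is countable.

{\rm(3).} Let $n=3$, $m=1$, $T=1$, $\mathcal I=(0,\infty)$ and $G=\diag(0,1,g)$. For every $F_{\sigma\delta}$ set $Z\subset\mathcal I$, there are $C^\infty$ coefficients, independent of $g$ and with $f\ge0$, such that $Z_{\rm op}=Z$. If $Z$ is an $F_\sigma$ set, they can be chosen so that $Z_{\rm op}=Z_{\rm cl}=Z$.
\end{theorem}

Open-loop solvability is a condition at uncountably many initial times. The assertions about $Z_{\rm op}$ in (1) and (2) depend on its reduction to countably many times in Theorem \ref{thm:main}(3).

\begin{proof}
(1). For fixed $(s,x)$, the function $g\mapsto\cE_g(s,x)$ is lower semicontinuous. Indeed, let $g_k\to g$ in $\mathcal I$, and let $u_k$ be optimal for $J_{g_k}$ with $\|u_k\|^2\le\kappa$. A subsequence converges weakly to some $u$ with $\|u\|^2\le\kappa$. Since $J_g$ is convex and continuous in the control, for every $v$ we have
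\[
J_g(s,x;u)\le\liminf J_g(s,x;u_k)=\liminf J_{g_k}(s,x;u_k)\le J_g(s,x;v).
\]
So $u$ is optimal. Consequently, each set $Z(s,i):=\{g:\cE_g(s,e_i)<\infty\}$ is $F_\sigma$. By Proposition \ref{prop:mult}(3), $Z_{\rm cl}=\{g:\sup_{s,i}\cE_g(s,e_i)<\infty\}$, which is $F_\sigma$ as well.

If $Z_{\rm op}$ is empty, there is nothing more to prove. Otherwise, let $\widehat\Sigma$ be associated with one solvable cost of the family. Lemma \ref{lem:affine} and Theorem \ref{thm:main}(3) give
\begin{equation}\label{inter}
Z_{\rm op}=\bigcap_{s\in\{0\}\cup\widehat\Sigma}\ \bigcap_{i=1}^nZ(s,i).
\end{equation}
This intersection is countable, and it is finite if the chosen cost has finitely many singular times.

(2). Again we may use deterministic controls. Fix $s$. Let $\mathcal L$ be the set of $(x,y,p)\in\R^{3n}$ for which some control steers $(s,x)$ to $X(T)=y$ and is a stationary point of $\int_s^Tf\,dt+2\lan p,X(T)\ran$. This is a linear subspace that does not depend on $g$. By convexity, $g\in Z(s,i)$ if and only if $(e_i,y,(G_0+gG_1)y)\in\mathcal L$ for some $y$. This is a finite system of linear equations for $y$, with coefficients affine in $g$. The ranks of its matrix and of its augmented matrix are constant outside a finite set of $g$. So $Z(s,i)$ is finite or has a finite complement in $\mathcal I$, and the assertion follows from \eqref{inter}.

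(3). Write $Z=\bigcap_{j\ge1}Z_j$, where each $Z_j\subset\mathcal I$ is $F_\sigma$. Put $\rho_\lambda(g)=\lambda g/(\lambda+g)$ for $\lambda>0$. By Lemma \ref{lem:approx}, there are finite linear combinations $\psi_{jk}$ of the functions $\rho_\lambda$ such that
\begin{equation}\label{Zj}
g\in Z_j\iff\sum_{k\ge1}\psi_{jk}(g)^2<\infty .
\end{equation}
We shall make $\psi_{jk}(g)^2$ comparable to the integral of the squared optimal gain over a time interval.

\smallskip
\emph{Step 1: the coefficients.} A \emph{block} is a compact time interval together with a function $\phi\in C^\infty(\R)$ that is positive in its interior and zero elsewhere. We use three types of blocks, with parameters $\lambda,\e>0$ and $\alpha=\pm1$:
\[
\begin{array}{lll}
\text{(I)}&dX_3=\phi u\,dW,&f=\lambda\phi^2(u-\alpha x_1-x_2)^2;\\[2pt]
\text{(II)}&dX_1=\phi X_1dW,\quad dX_2=\e\phi u\,dW,\quad&f=0;\\[2pt]
\text{(III)}&dX_1=\phi u\,dt,&f=0 .
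\end{array}
\]
Coordinates that are not mentioned stay constant. The blocks are pairwise disjoint, and outside them all coefficients vanish.

Let $\tau_j=1-2^{1-j}$. The interval $[\tau_j,\tau_{j+1})$ begins with a block $[\tau_j,\sigma_j]$ of type (III). This is followed by finite groups of blocks, indexed by $k=1,2,\dots$, which are arranged from left to right and accumulate at $\tau_{j+1}$. To describe group $(j,k)$, write $\psi_{jk}=\sum_i\alpha_i\beta_i\rho_{\lambda_i}$ with $\alpha_i=\pm1$ and $\beta_i>0$, and let $\gamma>0$. The group consists, in this order, of
\begin{itemize}
\item for each $i$, a block of type (I) with parameters $(\lambda_i,-\alpha_i)$ and $\int\phi^2dt=\gamma\beta_i$;
\item one block $\mathcal B_{jk}$ of type (II), with $\e=\gamma|\mathcal B_{jk}|^{1/2}$;
\item for each $i$, a block of type (I) with parameters $(\lambda_i,\alpha_i)$ and $\int\phi^2dt=\gamma\beta_i$.
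\end{itemize}
List all groups and all blocks of type (III) in one sequence. For its $\nu$-th member, fix the shapes of the functions $\phi$. Then take $\gamma$ and the remaining free amplitudes so small that its contribution to every coefficient has $C^\nu$ norm at most $2^{-\nu}$. The resulting coefficients are $C^\infty$ on $[0,1]$ and independent of $g$. The cost is nonnegative, hence finite, for $g>0$.

\smallskip
\emph{Step 2: completion of squares.} Fix $g>0$. Let $w=\rho_\lambda(g)\phi^2$ on blocks of type (I) and $w=0$ elsewhere. Let $z=\phi^2$ on blocks of type (II) and $z=0$ elsewhere. Regard $\alpha$ as a function of time, equal to $1$ outside the blocks of type (I), and define
\[
p(t)=\int_t^1\alpha w\,dr,\qquad q(t)=1+\int_t^1w\,dr .
\]
Then $1\le q\le q(0)<\infty$. The function $p$ vanishes outside the intervals spanned by the groups, and $p=\gamma\psi_{jk}(g)$ on $\mathcal B_{jk}$. Let $a=0$ on $[\tau_j,\sigma_j)$. On $[\sigma_j,\tau_{j+1}]$, let $a$ solve the linear equation
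\[
\dot a=-w-z(a-p^2/q),\qquad a(\tau_{j+1})=0 .
\]
There the function $\delta=a-p^2/q$ satisfies $\dot\delta=-z\delta-w(\alpha-p/q)^2$ and $\delta(\tau_{j+1})=0$. Hence $\delta\ge0$, and in particular $a(\sigma_j)\ge0$. Also, $(a,p,q)\to(0,0,1)$ as $t\uparrow1$. Put
\[
v(t,x)=a(t)x_1^2+2p(t)x_1x_2+q(t)x_2^2+gx_3^2 ,
\]
and define
\[
\begin{array}{lll}
K=(\lambda+g)\phi^2,\quad&\Theta x=\dfrac{\lambda}{\lambda+g}(\alpha x_1+x_2)\quad&\text{on blocks of type (I)},\\[10pt]
K=q\e^2\phi^2,&\Theta x=-\dfrac{p}{\e q}\,x_1&\text{on blocks of type (II)},
\end{array}
\]
with $K=0$ and $\Theta=0$ elsewhere. Both $K$ and $K|\Theta|^2$ are bounded. We have the identities
\begin{align*}
gu^2+\lambda(u-y)^2&=(\lambda+g)\Big(u-\frac{\lambda y}{\lambda+g}\Big)^2+\rho_\lambda(g)y^2,\\
ax_1^2+2p\e x_1u+q\e^2u^2&=q\Big(\e u+\frac pqx_1\Big)^2+\Big(a-\frac{p^2}q\Big)x_1^2 .
\end{align*}
Apply It\^o's formula to $v(t,X(t))$ up to a time less than $1$, and let that time increase to $1$. For every $s<1$ and every control, we obtain
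\begin{equation}\label{square}
J_g(s,x;u)=v(s,x)+\E\int_s^1K|u-\Theta X|^2dt+\sum_{j:\,\sigma_j>s}a(\sigma_j)\,\E X_1(\sigma_j)^2 .
\end{equation}

\smallskip
\emph{Step 3: solvability.} From any time $t\in[\tau_j,\sigma_j)$ and any square-integrable state, the following \emph{resetting control} is available. Use the constant control $-X_1(t)/\int_t^{\sigma_j}\phi\,dr$ until $\sigma_j$, so that $X_1(\sigma_j)=0$. Afterwards use $\lambda X_2/(\lambda+g)$ on blocks of type (I), and zero elsewhere. Then $X_1$ stays at zero and $X_2$ stays constant. This control is square integrable and contributes nothing to the last two terms of \eqref{square}. Hence $J_g$ is solvable at all times in $[\tau_j,\sigma_j)$.

Now let $s\in[\sigma_j,\tau_{j+1})$ and $s<t'<\tau_{j+1}$. Use $u=\Theta X$ on $[s,t']$, where $\Theta$ is bounded, then $u=0$ until $\tau_{j+1}$, and then the resetting control. The coefficients $C$ and $D\Theta$ are bounded, and $B=0$ on $[s,\tau_{j+1}]$. So the second moments of the state on this interval are bounded uniformly in $t'$. By \eqref{square}, the cost exceeds $v(s,x)$ by $\E\int_{t'}^{\tau_{j+1}}K|\Theta X|^2dt$, which tends to zero as $t'\uparrow\tau_{j+1}$. Thus $V(s,x)=v(s,x)$.

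The gain $\Theta$ is bounded outside the blocks of type (II). On $\mathcal B_{jk}$ the function $q$ is constant, and
\[
\int_{\mathcal B_{jk}}|\Theta|^2dt=\frac{\psi_{jk}(g)^2}{q^2}.
\]
By \eqref{Zj}, $\Theta\in L^2(s,\tau_{j+1})$ if and only if $g\in Z_j$. In that case we may take $t'=\tau_{j+1}$ above and obtain an optimal control.

Conversely, let $u$ be optimal at $(s,e_1)$. By \eqref{square}, $u=\Theta X$ almost everywhere on the blocks of type (II). On $[s,\tau_{j+1}]$ the process $X_1$ is a martingale starting from $1$, so $\E X_1^2\ge1$. Hence $\E|u|^2\ge|\Theta|^2$ almost everywhere on the blocks $\mathcal B_{jk}$ after $s$, and $g\in Z_j$. We conclude that $Z_{\rm op}=\bigcap_jZ_j=Z$.

If $Z$ is $F_\sigma$, take $Z_1=Z$ and use only $j=1$, with $\sigma_1=0$, $\tau_2=1$ and no block of type (III). The same argument, without the resetting control, shows that $Z_{\rm op}=Z$. For $g\in Z$ the gain $\Theta$ belongs to $L^2(0,1)$ and is optimal by \eqref{square}. Hence $Z_{\rm cl}=Z$.
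\end{proof}

The positive irrational numbers form an $F_{\sigma\delta}$ set that is not $F_\sigma$, by Baire's theorem. They therefore occur as $Z_{\rm op}$ but never as $Z_{\rm cl}$. In any family that realizes them, every solvable cost has infinitely many singular times.

\section{Concluding Remarks}\label{sec:cr}

For homogeneous problems with deterministic coefficients, the singular times of an open-loop solvable cost are largely determined by the size of its second variation. Passing to a comparable solvable cost preserves the jump times, the ranks of the jumps and the accumulation points of the singular set. New singular times can appear only where the free subspace gains dimension, and this happens at most $n$ times between two old ones. Solvability itself is much less stable. With noise, its dependence on a single terminal penalty can be as irregular as the countable test of Theorem \ref{thm:main} allows.

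Two questions remain open. We have not determined which points of $\widehat\Sigma\setminus\Sigma$ are actually singular for some comparable cost. Nor have we determined which isolated singular times without a jump can be removed, as the singular time of $J_2$ is removed in Example \ref{ex:intro}.

\appendix

\section{An Approximation Lemma}

Recall that $\rho_\lambda(g)=\lambda g/(\lambda+g)$.

\begin{lemma}\label{lem:approx}
For every $F_\sigma$ set $Z\subset(0,\infty)$, there are functions $\psi_k$ in the linear span of $\{\rho_\lambda:\lambda>0\}$ such that
\[
Z=\Big\{g>0:\ \sum_{k\ge1}\psi_k(g)^2<\infty\Big\}.
\]
\end{lemma}

\begin{proof}
The span is dense in $C[a,b]$ whenever $0<a<b$. Indeed, suppose that a finite signed measure $\nu$ on $[a,b]$ annihilates it. Expanding $\rho_\lambda$ in powers of $1/\lambda$ for $\lambda>b$ gives $\int g^{l+1}d\nu=0$ for all $l\ge0$. By the Weierstrass theorem $g\,d\nu=0$, so $\nu=0$.

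Write $Z$ as an increasing union of closed sets $L_l$, $l\ge1$. For $i\ge0$ put $\chi_{l,i}(g)=\min\{1,i\operatorname{dist}(g,L_l)\}$, where the distance to the empty set is taken to be $1$. Enumerate the continuous functions $(\chi_{l,i}-\chi_{l,i-1})^{1/2}$, $l,i\ge1$, as $\varphi_1,\varphi_2,\dots$. Then $\sum_k\varphi_k(g)^2$ is the number of indices $l$ with $g\notin L_l$, which is finite exactly when $g\in Z$. Choose $\psi_k$ in the span with $|\psi_k-\varphi_k|\le2^{-k}$ on $[1/(k+1),k+1]$. For each $g>0$ the sequence $\psi_k(g)-\varphi_k(g)$ is square summable, and the result follows.
\end{proof}

\end{document}
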